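# Iteration Complexity of Sparse PCA: A Computational Limit to the Blessing of Large Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Lu and Liu (2014) observed that their procedure for sparse principal component analysis (PCA) needs fewer iterations when the sample is larger. We determine how far this saving can go for all polynomial-time methods that access the data through adaptively chosen matrix–vector products. Let $s$ be the sparsity, $d$ the dimension and $n$ the sample size, with $s^2\ll n\le d$. For fixed rank and a sufficiently small inverse-polylogarithmic eigengap, the optimal number of products is $\min\{s^2,\,sd/n\}$ up to logarithmic factors. Additional samples are therefore of no use until $n$ reaches $d/s$, and give a proportional saving afterwards. The lower bound assumes the planted clique hypothesis and holds for Gaussian data with unit variances. It has no information-theoretic proof, because about $s$ products suffice when computation is unlimited. Our reduction simulates adaptive products with a large, easy data set from one small, hard instance. The upper bound holds for sub-Gaussian data with non-spiked covariance.

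## 1 Introduction

Let $\mathbf X\in\mathbb R^{n\times d}$ have independent, identically distributed rows with covariance matrix $\mathbf\Sigma$. Sparse PCA seeks the subspace $\mathcal U^*$ spanned by the top $k$ eigenvectors of $\mathbf\Sigma$, assuming that it involves at most $s$ coordinates. In this introduction we suppress powers of $k$, $\log d$ and the eigengap. About $s$ samples then identify $\mathcal U^*$ (Vu and Lei, 2013), and about $s^2$ samples suffice in polynomial time (Vu et al., 2013).

Wang, Lu and Liu (2014) divide the computation into two stages. A convex "relax" stage enters a basin of attraction around $\mathcal U^*$, and a "tighten" stage refines the estimate by a few multiplications with the sample covariance matrix. Their bound on the iterations of the first stage scales as $d/\sqrt n$, and they call its decay in $n$ the blessing of large sample size. This is a property of one upper bound for one algorithm. It leaves open whether the best possible method speeds up as $n$ grows, and whether a large sample makes the basin as cheap to enter as it is to descend.

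To compare different methods, we count products with the data matrix and leave all other polynomial-time computation free. The closest earlier results are the following.

- Berthet and Rigollet (2013), Wang, Berthet and Samworth (2016), Gao et al. (2017) and Brennan and Bresler (2019) reduce planted clique to sparse PCA with $n\ll s^2$. These results do not cover a method that averages over many more samples in each iteration.
- Simchowitz et al. (2018) prove a logarithmic matrix–vector lower bound for ordinary PCA. Celentano et al. (2020) analyze a constant number of first-order iterations with coordinatewise updates. Rashtchian et al. (2021) give a matrix–vector bound of order $s^4/n^3$ for sparse PCA detection, which is vacuous for $n\ge s^2$.
- Mardia et al. (2020, 2024) prove computational lower bounds on the number of edge queries for planted clique. Their bounds concern nonadaptive queries.
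- Kumar et al. (2026) replace the relaxation by restarting the truncated power method of Yuan and Zhang (2013) from all $d$ coordinate vectors.

We show that the optimal number of iterations in polynomial time is

$$\min\Big\{\underbrace{s^2}_{\text{relax on a subsample}},\ \underbrace{sd/n}_{\text{tighten from random starts}}\Big\}.\tag{1.1}$$

There are three contributions.

- Under the planted clique hypothesis, every polynomial-time method with fewer iterations than (1.1) misses the support almost entirely. Exhaustive search needs only $s$ iterations. Thus a gap between statistics and computation, as large as a factor $s$, persists where sparse PCA is solvable in polynomial time.
- We give a reduction that handles arbitrary adaptive queries of unlimited precision.
- We attain (1.1) for general covariance matrices, with the minimax error $\sqrt{s/n}$ up to the suppressed factors.

§2 defines the models, and §3 gives the algorithm. §4 states the results, which are proved in §5 and the appendices. §6 discusses their scope, and §7 concludes.

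**Notation:** We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $[d]=\{1,\dots,d\}$. A subscript set restricts a vector to those coordinates, and $\mathbf A_{\mathcal I,\mathcal J}$ is a submatrix, with a dot standing for all indices. Restrictions are padded with zeros where dimensions require it. The vector $\mathbf 1_{\mathcal S}$ is the indicator of $\mathcal S$, and $\mathbf I_{\mathcal S}=\mathrm{diag}(\mathbf 1_{\mathcal S})$. The projection onto $\mathcal U^*$ is $\mathbf\Pi^*$, and $\mathbf\Pi^\perp=\mathbf I-\mathbf\Pi^*$. The distance $D(\mathcal U,\mathcal U')$ is the Frobenius distance between the two projections. Positive constants $C,c$ may vary between occurrences.

## 2 Background

**Model Class:** For $\theta\in(0,1]$, the class $\mathcal M_d(k,s,\theta)$ consists of the laws of $\mathbf\Sigma^{1/2}\boldsymbol\zeta$ satisfying three conditions:

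- $\boldsymbol\zeta$ is centered, has identity covariance, and is sub-Gaussian with variance proxy one;
- the eigenvalues of $\mathbf\Sigma$ satisfy $\lambda_1\le2$ and $\lambda_k-\lambda_{k+1}\ge\theta$;
- all vectors in $\mathcal U^*$ are supported on a common set $\mathcal S$ of size at most $s$.

This is the class of Wang, Lu and Liu (2014) with the scale fixed.

**First-Order Methods:** In one *iteration*, a first-order method requests either $\mathbf X\mathbf v$ for some $\mathbf v\in\mathbb R^d$ or $\mathbf X^T\mathbf a$ for some $\mathbf a\in\mathbb R^n$. It receives the exact answer. The requests and the output are arbitrary randomized functions of the earlier answers. A method is *efficient* if it always halts within $d^{O(1)}$ operations.

Reading one sample or one variable costs one iteration. Multiplying a vector by the sample covariance matrix, or by that of any batch of samples, costs two. The model therefore contains power and thresholding iterations, stochastic gradient methods and message passing. It also contains any method that reads some rows and then solves a convex program.

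**Planted Clique:** Let $G(N_0,1/2,s)$ be the random graph $G(N_0,1/2)$ with a clique added on $s$ uniformly chosen vertices.

**Assumption 2.1.** If $N_0\to\infty$ and $s^2/N_0\to0$, then every sequence of randomized polynomial-time tests has acceptance probabilities under $G(N_0,1/2)$ and $G(N_0,1/2,s)$ that differ by $o(1)$.

Methods and tests use the same real-number model. Arithmetic, comparisons, square roots, exponentials, and uniform or Gaussian sampling have unit cost.

## 3 Tightening from Random Starts

The "tighten" step below is thresholded orthogonal iteration, as in Ma (2013). We use restarts and a fresh batch in each step, as in Kumar et al. (2026). The saving comes from the choice of starting vectors.

Let $T=\lceil8\log d/\theta\rceil$. From the first half of the rows, form $k(2T+1)$ disjoint batches of size $b=\lfloor n/(2k(2T+1))\rfloor$. For a large constant $C_0$, set

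$$\nu=C_0\sqrt{\frac{k\log d}b},\qquad \tau=\frac{9\sqrt k\,\nu}\theta,\qquad \alpha=\frac{8\tau\sqrt s}\theta,\qquad \omega=\sum_{i=1}^d\frac1i,\qquad R=\lceil256\,\alpha^2\omega^2d\log d\rceil.$$

A *step* from an orthonormal matrix $\mathbf U$ computes $\widehat{\mathbf\Sigma}\mathbf U$, where $\widehat{\mathbf\Sigma}$ is the sample covariance matrix of a new batch. It sets all rows of norm at most $\tau$ to zero and returns an orthonormal basis of the result. If the rank drops, it returns $\mathbf U$. The function $\mathsf{Tighten}$ performs $T$ steps.

A *random start* is the unit vector $\mathbf x$ with $x_i=\sigma_i/\sqrt{\omega\,\pi(i)}$. Here $\pi$ is a uniform permutation of $[d]$ and the $\sigma_i$ are independent uniform signs.

**Algorithm 1.** Begin with an empty matrix $\mathbf V$. For $j=1,\dots,k$:

1. Draw $R$ random starts. For each start $\mathbf x$, apply $\mathsf{Tighten}$ to a $d\times j$ orthonormal matrix whose span contains $\mathbf x$ and the columns of $\mathbf V$. These runs share the same $T$ batches.
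2. On a new batch, select the output $\mathbf U$ that maximizes $\lambda_{\min}(\mathbf U^T\widehat{\mathbf\Sigma}\mathbf U)$.
3. Set $\mathbf V\leftarrow\mathsf{Tighten}(\mathbf U)$.

Return the column space of $\mathbf V$.

## 4 Theoretical Results

### 4.1 Main Result

For $\mathcal S\subseteq[d]$ of size $s\ge2$, consider the correlation matrix

$$\mathbf\Sigma(\mathcal S)=\mathbf I+\frac{2\theta}s\big(\mathbf 1_{\mathcal S}\mathbf 1_{\mathcal S}^T-\mathbf I_{\mathcal S}\big).$$

Its leading eigenvector is $\mathbf 1_{\mathcal S}/\sqrt s$, with $\lambda_1=1+2\theta(s-1)/s$ and $\lambda_2=1$. Thus $N(\mathbf 0,\mathbf\Sigma(\mathcal S))\in\mathcal M_d(1,s,\theta)$ for $\theta\le1/2$. We let $d\to\infty$ and assume that, for some sequence of integers $L\ge\log d$,

$$s\ge d^{c},\qquad L^3s^2\le n\le d,\qquad d^{-1}\le\theta\le L^{-3}.\tag{4.1}$$

**Theorem 4.1.** Suppose (4.1) holds, and Assumption 2.1 holds for $N_0=Ls^2$. Let $\mathcal S$ be uniformly random, and let the rows of $\mathbf X$ follow $N(\mathbf 0,\mathbf\Sigma(\mathcal S))$. If an efficient first-order method uses

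$$q\le\frac1{L^{10}\theta^2}\min\Big\{s^2,\ \frac{sd}n\Big\}\tag{4.2}$$

iterations and outputs $\widehat{\mathbf u}$ with $\|\widehat{\mathbf u}\|_2\le1$, then $\|\widehat{\mathbf u}_{\mathcal S}\|_2^2\le3/L$ with probability $1-o(1)$.

*Proof.* See §5.1. □

The choice $L=\lceil\log d\rceil$ loses only logarithmic factors. The choice $L=\lceil d^\epsilon\rceil$ needs hardness only for cliques of size $N_0^{1/2-\Omega(\epsilon)}$.

The bound extends to every fixed $k$. Append $k-1$ independent pairs of standard Gaussian variables, each pair with correlation $\lambda_1-1$. This increases $s$ and $d$ by $2(k-1)$, and a method can generate the new columns itself. Applying Theorem 4.1 to each vector of the output basis gives $D(\mathcal U^*,\widehat{\mathcal U})\ge\sqrt2-o(1)$. The basin of attraction of Wang, Lu and Liu (2014) has radius at most $\sqrt2/4$, so the method does not enter it.

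### 4.2 Matching Upper Bound

Let $n_{\min}=\lceil Ck^3\theta^{-7}s^2\log^4d\rceil$ for a sufficiently large $C$.

**Theorem 4.2.** Let $2n_{\min}\le n\le d$. There is an efficient first-order method that uses at most

$$Ck^5\theta^{-7}\log^6d\cdot\min\Big\{s^2,\ \frac{sd}n\Big\}$$

iterations and, for every law in $\mathcal M_d(k,s,\theta)$, satisfies

$$D(\mathcal U^*,\widehat{\mathcal U})\le Ck^2\theta^{-5/2}\log d\cdot\sqrt{s/n}$$

with probability at least $1-C/d$.

*Proof.* See §5.2. □

### 4.3 The Extent of the Blessing

With unlimited computation, a method can read $n_0$ rows and maximize the explained variance over all $s$-sparse subspaces, as in Vu and Lei (2013). Let $\widehat{\mathbf\Pi}$ be the resulting projection and $D$ its error. For $n_0\ge s\log d$, their curvature inequality and a union bound over $2s\times2s$ submatrices give, with high probability,

$$\frac\theta2D^2\le\langle\widehat{\mathbf\Sigma}-\mathbf\Sigma,\widehat{\mathbf\Pi}-\mathbf\Pi^*\rangle\le C\sqrt{\frac{ks\log d}{n_0}}\,D.$$

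Hence $O(k\theta^{-2}s\log d)$ iterations reach any fixed accuracy.

Now fix $k$ and take $\theta=(\log d)^{-\kappa}$ for a constant $\kappa>3$. Up to logarithmic factors, the number of iterations needed to reach $D\le1/4$ is as follows.

| Sample size | Polynomial time | Unlimited computation |
|---|---|---|
| $s^2\ll n\le d/s$ | $s^2$ | at most $s$ |
| $\max\{s^2,d/s\}\ll n\le d$ | $sd/n$ | at most $s$ |

In the first range, it is optimal to discard all but about $s^2$ samples and solve a relaxation. In the second, every increase in $n$ buys a proportional decrease in iterations. For example, let $s=d^{0.2}$. The cost stays at $d^{0.4}$ while $n$ grows from about $d^{0.4}$ to $d^{0.8}$, and then falls to $d^{0.2}$ as $n$ approaches $d$.

## 5 Proof of Main Results

### 5.1 Proof of Theorem 4.1

**Proof Strategy:** We hide a hard instance on about $s^2$ random coordinates. We cannot generate all of $\mathbf X$ from it, because for large $n$ the full matrix reveals $\mathcal S$ in polynomial time. We therefore generate only the requested answers. Each answer spends some of the Fisher information in the hard instance, and we drop every coordinate on which the method spends too much. Few coordinates are dropped, and we show that an efficient method cannot place even one element of $\mathcal S$ among them. Mardia et al. (2024) also discard heavily queried coordinates, in a nonadaptive setting where these are independent of the planted set.

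Put $N=3Ls^2$. For $\beta\in[0,1]$, let $\mathbf B_{\mathcal S}=\mathbf 1_{\mathcal S}\mathbf 1_{\mathcal S}^T-(1+\beta)\mathbf I_{\mathcal S}$. A *planted matrix of strength $\mu$* is

$$\mathbf M=\mu\mathbf B_{\mathcal S}+\mathbf W\in\mathbb R^{N\times N},$$

where $\mathcal S$ is a uniform $s$-subset of $[N]$ and $\mathbf W$ has independent $N(0,1)$ entries. The first two lemmas hold under the hypotheses of Theorem 4.1. All three are proved in §A.

**Lemma 5.1.** For $0\le\mu\le\sqrt2/L$, every efficient test has acceptance probabilities on $\mathbf M$ and on $\mathbf W$ that differ by $o(1)$.

**Lemma 5.2.** Suppose an efficient algorithm receives a planted matrix of strength $L^{-2}$ and outputs a set $\mathcal T\subseteq[N]$, with $|\mathcal T|\le s/L^2$ on every input. Then $\mathbb P(\mathcal T\cap\mathcal S\ne\emptyset)=o(1)$.

**Lemma 5.3.** Let $\mathbf h\in\mathbb R^{\Omega_0}$ be unknown, and suppose we hold one draw from $N(\sqrt m\,\mathbf h,\mathbf I)$. At step $j$ we receive a vector $\mathbf x_j$ and a set $\Omega_j\subseteq\Omega_{j-1}$. Both may depend on our earlier answers and on independent randomness, and they satisfy

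$$\Big(\sum_{l\le j}\mathbf x_l\mathbf x_l^T\Big)_{\Omega_j,\Omega_j}\prec m\mathbf I.\tag{5.1}$$

Then we can efficiently produce answers $y_j$ such that, whenever $\mathrm{supp}(\mathbf h)\subseteq\Omega_j$, the law of $y_j$ given the past is $N(\langle\mathbf x_j,\mathbf h\rangle,1)$.

**A Linear Representation:** Let $\mathbf H=(2\mathbf\Sigma(\mathcal S)-\mathbf I)^{1/2}-\mathbf I$. This matrix is supported on $\mathcal S\times\mathcal S$. Its off-diagonal entries there all equal

$$\eta=\frac{\sqrt{1+4\theta-4\theta/s}-\sqrt{1-4\theta/s}}s\in\Big(0,\frac{4\theta}s\Big].$$

Since $(\mathbf I+\mathbf H)^2$ has unit diagonal, $H_{ii}=\sqrt{1-(s-1)\eta^2}-1$ for $i\in\mathcal S$. This equals $-\beta\eta$ with $0\le\beta\le s\eta\le1$, so $\mathbf H=\eta\mathbf B_{\mathcal S}$.

Let $\mathbf Z,\mathbf Z'$ be independent $n\times d$ standard Gaussian matrices, and set

$$\mathbf Y=\mathbf Z\mathbf H+\mathbf Z',\qquad \mathbf X=(\mathbf Z+\mathbf Y)/\sqrt2.\tag{5.2}$$

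The rows of $\mathbf X$ are independent Gaussian vectors with covariance $[(\mathbf I+\mathbf H)^2+\mathbf I]/2=\mathbf\Sigma(\mathcal S)$. We call a run of the method on (5.2) the *real experiment*. Its null version has $\mathbf H=\mathbf 0$.

After request $t$, let $\mathbf P_t$ and $\mathbf P'_t$ project onto the spans of the vectors $\mathbf a$ and $\mathbf v$ requested so far. The map

$$\mathbf A\mapsto\mathbf P_t\mathbf A+(\mathbf I-\mathbf P_t)\mathbf A\mathbf P'_t$$

is the orthogonal projection onto a subspace $\mathcal E_t\subseteq\mathbb R^{n\times d}$, and $\mathcal E_{t-1}\subseteq\mathcal E_t$. Given $\mathbf Z$, the projection of $\mathbf Y$ onto $\mathcal E_t$ determines the first $t$ answers.

At each request, extend the current orthonormal basis $\mathbf E_1,\mathbf E_2,\dots$ of $\mathcal E_{t-1}$ to one of $\mathcal E_t$. It suffices to supply the coordinates

$$y_j=\langle\mathbf E_j,\mathbf Y\rangle=\langle\mathbf Z^T\mathbf E_j,\mathbf H\rangle+\langle\mathbf E_j,\mathbf Z'\rangle.\tag{5.3}$$

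Each $\mathbf E_j$ is determined by the past and is orthogonal to its predecessors. The last term in (5.3) is therefore $N(0,1)$ given the past, including $\mathbf Z$ and $\mathcal S$.

**The Simulator:** The input $\mathbf M$ is either a planted matrix of strength $L^{-2}$ or pure noise. Identify $[N]$ with a set $\mathcal K\subseteq[d]$ through a uniformly random injection. In both cases

$$\mathbf M=\sqrt m\,\mathbf H_{\mathcal K,\mathcal K}+\mathbf W,\qquad m=\frac1{L^4\eta^2}\ge\frac{s^2}{16L^4\theta^2}.\tag{5.4}$$

The simulator draws $\mathbf Z$ and runs the method. After request $t$ it computes

$$\mathbf\Gamma_t=\mathbf Z^T\mathbf P_t\mathbf Z+9n\mathbf P'_t,\qquad \mathcal T_t=\{i\in[d]:(\mathbf\Gamma_t)_{ii}>m/L^2\},\qquad \mathcal J_t=\mathcal K\setminus\mathcal T_t.$$

The sets $\mathcal T_t$ increase with $t$. Before answering, the simulator checks that

$$\text{(a) }\|\mathbf Z_{\cdot,\mathcal K}\|_2^2\le9n,\qquad \text{(b) }\|(\mathbf\Gamma_t)_{\mathcal J_t,\mathcal J_t}\|_2\le m/4,\qquad \text{(c) }|\mathcal T_t\cap\mathcal K|\le s/L^2.$$

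At the end it checks (d) $\|\widehat{\mathbf u}_{\mathcal K}\|_2^2\le3/L$. It aborts as soon as a check fails.

If (a)–(c) hold, it produces the new coordinates $y_j$ by Lemma 5.3, with $\mathbf h=\mathbf H_{\mathcal K,\mathcal K}$, $\mathbf x_j=(\mathbf Z^T\mathbf E_j)_{\mathcal K,\mathcal K}$ and $\Omega_j=\mathcal J_t\times\mathcal J_t$. To verify (5.1), take any $\mathbf G$ supported on $\mathcal J_t\times\mathcal J_t$. By (a) and (b),

$$\begin{aligned}\sum_{l\le j}\langle\mathbf E_l,\mathbf Z\mathbf G\rangle^2&\le\|\mathbf P_t\mathbf Z\mathbf G\|_{\rm F}^2+\|\mathbf Z\mathbf G\mathbf P'_t\|_{\rm F}^2\\&\le\Big(\|(\mathbf Z^T\mathbf P_t\mathbf Z)_{\mathcal J_t,\mathcal J_t}\|_2+9n\|(\mathbf P'_t)_{\mathcal J_t,\mathcal J_t}\|_2\Big)\|\mathbf G\|_{\rm F}^2\le\frac m2\|\mathbf G\|_{\rm F}^2.\end{aligned}$$

There are at most $nd$ coordinates to produce, so the simulator is efficient.

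Equip the real experiment with a pair $(\mathcal K,\mathcal S)$ having the same law as in the simulator, and monitor the same checks. By (5.3) and Lemma 5.3, the two processes have *the same law until a check fails or $\mathcal T_t$ meets $\mathcal S$*. In the null case we take $\mathcal S=\emptyset$.

**The Null Case:** We show that all checks pass with probability $1-o(1)$. It suffices to consider the real experiment, run to its end. There $\mathcal K$ is independent of $\mathbf Z$, of all requests and of $\widehat{\mathbf u}$.

For fixed $\mathcal I$, we have $\mathbb P(\|\mathbf Z_{\cdot,\mathcal I}\|_2>\sqrt n+\sqrt{|\mathcal I|}+x)\le e^{-x^2/2}$. Since $N\le n$, this gives (a). With a union bound, it also shows that with probability $1-o(1)$,

$$\|\mathbf Z\|_2^2\le9d,\qquad \|\mathbf Z_{\cdot,\mathcal I}\|_2^2\le2n+18L|\mathcal I|\quad\text{for all }\mathcal I\subseteq[d].\tag{5.5}$$

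Condition on everything except $\mathcal K$, and assume (5.5).

- For (b), let $\mathbf g_i$ be the columns of $\mathbf\Gamma_t^{1/2}$. The norm in (b) equals that of $\sum_{i\in\mathcal K}\mathbf 1[i\notin\mathcal T_t]\,\mathbf g_i\mathbf g_i^T$. Each summand has norm at most $m/L^2$, and the mean of the sum has norm at most $(N/d)\|\mathbf\Gamma_t\|_2\le18N$.

  We use the matrix Chernoff bound for sampling without replacement (Tropp, 2011, Theorem 2.2). For positive semidefinite $d\times d$ summands of norm at most $B$, it bounds the probability that the sum has norm above $x$ by $de^{-x/B}$, provided $x$ is at least $e^2$ times the norm of the mean. By (4.1) and (5.4), $m/4\ge L^2s^2/64\ge18e^2N$ for large $d$. Hence (b) fails at some $t\le q\le d^3$ with probability at most $d^4e^{-L^2/4}=o(1)$.

- For (c), both projections have rank at most $q$. Summing the diagonal of $\mathbf\Gamma_q$ over $\mathcal T_q$ gives
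$$\frac m{L^2}|\mathcal T_q|\le q\|\mathbf Z_{\cdot,\mathcal T_q}\|_2^2+9nq\le11nq+18Lq|\mathcal T_q|.$$
The first branch of (4.2) gives $18Lq\le m/(2L^2)$. The second then gives
$$|\mathcal T_q|\le\frac{22L^2nq}m\le\frac{352\,d}{L^4s}.$$
Thus $\mathbb E|\mathcal T_q\cap\mathcal K|\le1056\,s/L^3$. By Markov's inequality, (c) fails with probability $O(1/L)$.

- For (d), we have $\mathbb E\|\widehat{\mathbf u}_{\mathcal K}\|_2^2\le N/d\le3/L^2$. So (d) fails with probability at most $1/L$.

**The Planted Case:** Whether the simulator aborts is an efficient test of $\mathbf M$. By Lemma 5.1, it aborts with probability $o(1)$ in the planted case too.

Let the simulator output $\mathcal T_q\cap\mathcal K$ if it does not abort, and the empty set otherwise. By (c), this list has size at most $s/L^2$. Lemma 5.2 shows that it meets $\mathcal S$ with probability $o(1)$.

So with probability $1-o(1)$, the simulation passes every check and no $\mathcal T_t$ meets $\mathcal S$. The two processes agree in law until one of these conditions fails, so this event has the same probability in the real experiment. On it, $\|\widehat{\mathbf u}_{\mathcal S}\|_2^2\le\|\widehat{\mathbf u}_{\mathcal K}\|_2^2\le3/L$. Since $\mathcal S$ is uniform among the $s$-subsets of $[d]$, Theorem 4.1 follows. □

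### 5.2 Proof of Theorem 4.2

We first analyze Algorithm 1 for any $n_{\min}\le n\le d$. The definitions in §3 give

$$\alpha^2\asymp\frac{k^3s\log^2d}{\theta^5n},\qquad d^{-1/2}\le\alpha\le\frac\theta8,\qquad 16\alpha^2\omega^2s\le1.\tag{5.6}$$

The number of iterations is at most $2k^2(R+1)(T+1)\le Ck^5\theta^{-6}\log^6d\cdot sd/n$.

Every matrix $\mathbf U$ is independent of the batch that multiplies it. By Bernstein's inequality and a union bound, with probability at least $1-1/d$, all entries of $(\widehat{\mathbf\Sigma}-\mathbf\Sigma)\mathbf U$ and $\mathbf U^T(\widehat{\mathbf\Sigma}-\mathbf\Sigma)\mathbf U$ are at most $\nu/\sqrt k$ in absolute value throughout the algorithm. We work on this event.

For orthonormal $\mathbf U$, let $\phi(\mathbf U)$ be the largest angle between a vector in its span and $\mathcal U^*$. Thus $\cos\phi(\mathbf U)=\sigma_{\min}(\mathbf\Pi^*\mathbf U)$ and $\sin\phi(\mathbf U)=\|\mathbf\Pi^\perp\mathbf U\|_2$. The next two lemmas are proved in §B.

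**Lemma 5.4.** If $\cos\phi(\mathbf U)\ge\alpha$, then $\sin\phi(\mathsf{Tighten}(\mathbf U))\le\alpha$.

**Lemma 5.5.** For every $s$-sparse unit vector $\mathbf w$, a random start satisfies $|\langle\mathbf w,\mathbf x\rangle|\ge4\alpha$ with probability at least $1/(128\alpha^2\omega^2d)$.

We prove by induction that $\sin\phi(\mathbf V)\le\alpha$ after each round. At the beginning of round $j$, choose a unit vector $\mathbf w\in\mathcal U^*$ orthogonal to the $j-1$ columns of $\mathbf V$. By Lemma 5.5, some start has $|\langle\mathbf w,\mathbf x\rangle|\ge4\alpha$, except with probability $d^{-2}$.

For this start, let $\mathbf z=\mathbf V\mathbf c+t\mathbf x$ and $p=\|\mathbf\Pi^*\mathbf z\|_2$. Then $p\ge4\alpha|t|$ and $p\ge0.99\|\mathbf c\|_2-|t|$. Consequently

$$\|\mathbf z\|_2\le\|\mathbf c\|_2+|t|\le1.1p+2.1|t|\le p/\alpha.$$

So $[\mathbf V,\mathbf x]$ has rank $j$, and Lemma 5.4 applies to this run. Its output satisfies $\lambda_{\min}(\mathbf U^T\mathbf\Sigma\mathbf U)\ge\lambda_k(1-\alpha^2)$.

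The selection step estimates each such eigenvalue to within $\sqrt k\nu\le\alpha$. The selected matrix therefore satisfies

$$\lambda_{k+1}+\theta/2\le\lambda_k-4\alpha\le\lambda_{\min}(\mathbf U^T\mathbf\Sigma\mathbf U)\le\lambda_{k+1}+2\cos^2\phi(\mathbf U).$$

Hence $\cos\phi(\mathbf U)\ge\alpha$, and Lemma 5.4 completes the induction. After round $k$ we have $D\le\sqrt{2k}\,\alpha$, which is the stated error.

For the other branch of the minimum, read $n_{\min}$ rows from the second half of the data. Running Algorithm 1 on these stored rows costs no further iterations, and gives a basis with $\sin\phi\le1/8$. Apply $\mathsf{Tighten}$ to it once, using the batches from the first half. Lemma 5.4 gives the same error after a total of $n_{\min}+2kT$ iterations. We use the cheaper of the two methods. □

## 6 Discussion

**Diagonal Thresholding:** In spiked models, the support can be found by ranking sample variances (Johnstone and Lu, 2009). All variances in our hard family equal one. Theorem 4.1 therefore still holds if the method is told the population variances, or the sample variances up to an adversarial error $C\sqrt{\log d/n}$. It does not cover exact sample variances, or selected entries of the sample covariance matrix obtained without products.

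**Scope of the Bounds:** The lower bound requires $\theta\le\log^{-3}d$, and we do not prove it for a constant eigengap. The two bounds match up to powers of $k$, $1/\theta$ and $\log d$. For the branch $s^2$, the factor $\theta^{-2}$ in (4.2) is sharp, since the relaxation of Vu et al. (2013) reaches constant accuracy from $O(\theta^{-2}s^2\log d)$ rows. Our results count iterations, and the arithmetic cost of a dense product itself grows with $n$.

## 7 Conclusion

Under the planted clique hypothesis, polynomial-time first-order methods for sparse PCA need about $\min\{s^2,sd/n\}$ iterations, and this many suffice. The blessing of large sample size begins at $n\approx d/s$. Its source is a basin of attraction that widens with $n$: an initial squared correlation of about $s/n$ is enough, and a random start has it with probability about $n/(sd)$. No efficient choice of adaptive queries improves on the better of this strategy and subsampling, beyond the suppressed factors.

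## A Proofs for the Lower Bound

### A.1 Proof of Lemma 5.1

We use the Gaussianization of Ma and Wu (2015), together with the cloning and diagonal planting of Brennan, Bresler and Huleihel (2018, 2019).

Given a graph on $N/3$ vertices, draw fair bits $A_{11},\dots,A_{NN}$ and put $\mathcal O=\{i:A_{ii}=1\}$. With probability $1-o(1)$ we have $|\mathcal O|\ge N/3$, and we then place the graph in $\mathcal O$ by a uniform injection. Fill all remaining pairs $i<j$ with fair bits. Under the null, all bits are independent and fair.

In the planted case, compare the result with the following ideal law: $\mathcal S$ is uniform, $A_{ij}=1$ for all $i,j\in\mathcal S$ including $i=j$, and the other bits are fair. Under both laws, the pair $\mathcal S\subseteq\mathcal O$ is uniform given $|\mathcal O|$, and the off-diagonal bits have the same law given this pair. Their total variation distance is thus at most $o(1)$ plus the distance between $\mathrm{Bin}(N,1/2)$ and $s+\mathrm{Bin}(N-s,1/2)$. The latter is $O(s/\sqrt N)=o(1)$.

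Let $\varphi_a$ be the density of $N(a,1)$, where $|a|\le2/L$, and put $r=\min\{1,\varphi_a/(2\varphi_0)\}$. Map the bit 1 to a draw with density proportional to $\varphi_0r$, and the bit 0 to a draw with density proportional to $\varphi_0(1-r)$. Rejection sampling with $N$ trials does this with exponentially small failure probability.

We have $\varphi_0r=\min\{\varphi_0,\varphi_a/2\}$, and the set $\{\varphi_a>2\varphi_0\}$ has $N(a,1)$-probability at most $e^{-cL^2}$. So the bit 1 maps to $N(a,1)$ and a fair bit maps to $N(0,1)$, each with total variation error $o(N^{-2})$.

On the diagonal, apply this map with $a=-\beta\mu$. For $i<j$, apply it with $a=\sqrt2\mu$ to obtain $x$. Then set $M_{ij}=(x+\xi)/\sqrt2$ and $M_{ji}=(x-\xi)/\sqrt2$ with a fresh $\xi\sim N(0,1)$. The two graph laws are mapped to within $o(1)$ of the laws of $\mathbf W$ and $\mathbf M$. Assumption 2.1 gives the claim. □

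### A.2 Proof of Lemma 5.2

We turn one correct guess into many by averaging over added noise. See Hirahara and Shimizu (2024) for other amplification results for planted clique.

Suppose the probability is at least a constant $\epsilon>0$ along a subsequence. By randomly relabeling the coordinates, we may assume that $p=\mathbb P(i\in\mathcal T\mid\mathcal S)$ is the same for all $\mathcal S$ and all $i\in\mathcal S$. Then $p\ge\epsilon/s$.

Let $\mathbf M_0$ be either a planted matrix of strength $\sqrt2/L$ or pure noise. With fresh noise $\mathbf W_0$, form $\mathbf M_\pm=(\mathbf M_0\pm\mathbf W_0)/\sqrt2$. These are independent given $\mathcal S$, and have strength $\rho=1/L$ in the planted case. With further independent noise $\mathbf W_1$, define

$$f_i=\mathbb P\Big(i\in\mathcal T\big(\rho\mathbf M_++\sqrt{1-\rho^2}\,\mathbf W_1\big)\ \Big|\ \mathbf M_+\Big).$$

We always have $\sum_if_i\le s/L^2$.

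In the planted case, fix $\mathcal S$ and $i\in\mathcal S$. Let $g(\mathbf W)\in[0,1]$ be the probability that $i\in\mathcal T(L^{-2}\mathbf B_{\mathcal S}+\mathbf W)$, so that $\mathbb Eg=p$. Then $f_i$ is $\mathsf U_\rho g$ evaluated at the noise of $\mathbf M_+$, where $\mathsf U_\rho$ is the Gaussian noise operator with correlation $\rho$. The hypercontractive inequality $\|\mathsf U_\rho g\|_{2}\le\|g\|_{1+\rho^2}$ in Gaussian space (Nelson, 1973) gives

$$\mathbb Ef_i=p,\qquad \mathbb Ef_i^2\le p^{2/(1+\rho^2)}\le p^2(s/\epsilon)^{2/L^2}=(1+o(1))p^2.$$

By Chebyshev's and Markov's inequalities, with probability $1-o(1)$ at least half of the indices in $\mathcal S$ have $f_i\ge3\epsilon/(4s)$.

Using $d^2$ runs of the algorithm, we estimate every $f_i$ to within $\epsilon/(4s)$, with probability $1-o(1)$. Let $\mathcal J$ contain the indices whose estimate is at least $\epsilon/(2s)$. Then

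$$|\mathcal J\cap\mathcal S|\ge s/2,\qquad |\mathcal J|\le4s^2/(\epsilon L^2).$$

Consider the sum of the off-diagonal entries of $(\mathbf M_-)_{\mathcal J,\mathcal J}$, divided by $\max\{|\mathcal J|,1\}$. Given $\mathcal J$ and $\mathcal S$, it is Gaussian with variance at most one. Its mean is zero under the null, and at least $\epsilon L/20$ on the event above. Comparing it with $\sqrt L$ distinguishes the two cases with vanishing error along the subsequence. This contradicts Lemma 5.1. □

### A.3 Proof of Lemma 5.3

The construction is a sequential form of Gaussian cloning. After step $j$ we keep a vector $\mathbf r\in\mathbb R^{\Omega_j}$. As long as $\mathrm{supp}(\mathbf h)\subseteq\Omega_j$, its law given the past will be

$$N(\mathbf F\mathbf h,\mathbf F),\qquad \mathbf F=\Big(m\mathbf I-\sum_{l\le j}\mathbf x_l\mathbf x_l^T\Big)_{\Omega_j,\Omega_j}.$$

Initially, $\mathbf r$ is $\sqrt m$ times the given draw.

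At step $j+1$, restrict $\mathbf r$, $\mathbf F$ and $\mathbf x=\mathbf x_{j+1}$ to $\Omega_{j+1}$. If $\mathbf h$ is supported there, then $\mathbf r$ still has law $N(\mathbf F\mathbf h,\mathbf F)$. By (5.1), $\mathbf F\succ\mathbf x\mathbf x^T$, so $\mathbf x^T\mathbf F^{-1}\mathbf x<1$. With a fresh $\xi\sim N(0,1)$, set

$$y=\mathbf x^T\mathbf F^{-1}\mathbf r+\sqrt{1-\mathbf x^T\mathbf F^{-1}\mathbf x}\;\xi,\qquad \mathbf r'=\mathbf r-y\mathbf x.$$

Given the past, $y\sim N(\langle\mathbf x,\mathbf h\rangle,1)$ and $\mathrm{Cov}(\mathbf r,y)=\mathbf x$. The jointly Gaussian variables $\mathbf r'$ and $y$ are therefore independent. Moreover, $\mathbf r'$ has mean $(\mathbf F-\mathbf x\mathbf x^T)\mathbf h$ and covariance $\mathbf F-\mathbf x\mathbf x^T$. We answer $y$ and keep $\mathbf r'$. □

## B Proofs for the Upper Bound

### B.1 Proof of Lemma 5.4

Consider one step from $\mathbf U$. Let $\psi\in[\phi(\mathbf U),\pi/2]$ satisfy $\min\{\sin\psi,\cos\psi\}\ge\alpha$. Put $\mathbf A=\mathbf\Sigma\mathbf U$ and $\mathbf E=(\widehat{\mathbf\Sigma}-\mathbf\Sigma)\mathbf U$, so each row of $\mathbf E$ has norm at most $\nu$. If $\mathcal I$ is the set of retained rows, the thresholded matrix is

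$$\widetilde{\mathbf U}=\mathbf A_{\mathcal I\cup\mathcal S,\cdot}+\mathbf\Delta+\mathbf E_{\mathcal I\setminus\mathcal S,\cdot}.$$

Here $\mathbf\Delta$ is supported on the rows in $\mathcal S$, each of norm at most $\tau+\nu\le2\tau$. Thus $\|\mathbf\Delta\|_2\le2\tau\sqrt s=\theta\alpha/4$.

Each row of $\mathbf A$ in $\mathcal I$ has norm at least $\tau-\nu\ge8\sqrt k\nu/\theta$. Outside $\mathcal S$, the rows of $\mathbf A$ and $\mathbf\Pi^\perp\mathbf A$ coincide. Hence

$$\|\mathbf E_{\mathcal I\setminus\mathcal S,\cdot}\|_{\rm F}\le\frac\theta{8\sqrt k}\|\mathbf\Pi^\perp\mathbf A\|_{\rm F}\le\frac\theta8\lambda_{k+1}\sin\psi\le\frac\theta4\sin\psi.$$

Restriction to the rows in $\mathcal I\cup\mathcal S$ commutes with $\mathbf\Pi^*$ and fixes its range. So for every unit vector $\mathbf c$,

$$\begin{aligned}\|\mathbf\Pi^*\widetilde{\mathbf U}\mathbf c\|_2&\ge\lambda_k\cos\psi-\theta\alpha/4\ge(\lambda_k-\theta/4)\cos\psi,\\ \|\mathbf\Pi^\perp\widetilde{\mathbf U}\mathbf c\|_2&\le(\lambda_{k+1}+\theta/4)\sin\psi+\theta\alpha/4\le(\lambda_k-\theta/2)\sin\psi.\end{aligned}$$

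The rank is preserved. Since $\lambda_k\le2$, the next iterate has $\tan\phi\le(1-\theta/8)\tan\psi$.

Apply this in every step with $\psi=\max\{\phi,\arcsin\alpha\}$. After $T$ steps,

$$\tan\phi\le\max\big\{(1-\theta/8)^T/\alpha,\ \tan(\arcsin\alpha)\big\}.$$

By (5.6), $(1-\theta/8)^T\le1/d\le\alpha^2$, so $\sin\phi\le\alpha$. □

### B.2 Proof of Lemma 5.5

For some $r\le s$, the $r$-th largest value of $w_i^2$ is at least $1/(r\omega)$, since otherwise $\|\mathbf w\|_2<1$. Put $\ell=\lfloor1/(16\alpha^2\omega^2r)\rfloor$. By (5.6), $\ell\ge1$ and $1/(32\alpha^2\omega^2)\le\ell r\le d$.

With probability at least $1-(1-\ell/d)^r\ge\ell r/(2d)$, one of the $r$ largest coordinates has $\pi(i)\le\ell$. For this coordinate, $|w_ix_i|\ge1/(\omega\sqrt{r\ell})\ge4\alpha$. Given $\pi$ and the other signs, at least one of the two values of $\sigma_i$ makes $|\langle\mathbf w,\mathbf x\rangle|\ge|w_ix_i|$. The probability of success is therefore at least $\ell r/(4d)\ge1/(128\alpha^2\omega^2d)$. □
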